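# How accurately can we reconstruct the ancestral state? The exact price of a threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

On nested trees of bounded height, the single condition $C_n=\mathbf 1^\top\mathbf V_n^{-1}\mathbf 1\to\infty$ decides whether the ancestral state can be reconstructed consistently under the Brownian motion, threshold and regular discrete models (Ho and Dinh, 2022). We determine how far this equivalence extends to error probabilities when the tree is known. Let $\theta=\mu/\sigma\neq0$ be the standardized root value. Under Brownian motion, its sign is recovered with error $\exp\{-(1/2+o(1))\theta^2C_n\}$. Under the threshold model, we construct an estimator that achieves the constant $1/6$ in place of $1/2$, for all $\theta\ne0$ and every nested sequence with $C_n\to\infty$. We also prove a matching lower bound: the best constant achievable simultaneously for all $\theta\neq 0$ takes every value in $[1/6,1/2]$, already on star trees of bounded height. The worst-case constant is exactly $1/4$ if the trees are ultrametric or $|\theta|$ is known. In contrast, on suitable star trees the maximum likelihood estimator has error $\exp\{-\Theta(\sqrt{C_n})\}$, and under regular discrete models the minimax error can be of order $1/C_n$.

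## 1 Introduction

Many binary traits are modelled as the sign of an unobserved continuous quantity, the liability, which follows a Brownian motion (BM) along a phylogeny. This is the threshold model (Felsenstein, 2012), and one of its main uses is to infer the trait of a common ancestor (Revell, 2014). Recording signs instead of liabilities discards information. The amount lost is hard to see directly, because the leaves are dependent and the likelihood is a high-dimensional orthant probability.

When liabilities are observed, the information about the root is measured by $C_n=\mathbf 1^\top\mathbf V_n^{-1}\mathbf 1$, where $\mathbf V_n$ is the matrix of shared ancestry times (Ané, 2008). For discrete traits on nested trees of bounded height, Fan and Roch (2018) characterized consistency by their big bang condition. Ho and Dinh (2022) proved that, in this setting, the big bang condition is equivalent to $C_n\to\infty$ and also governs the threshold model. Vu et al. (2023) added several diffusion models to the list. These equivalences do not say whether the models allow comparable accuracy. For example, the Chebyshev argument of Ho and Dinh for the threshold model bounds the error by a multiple of $1/m$, where $m$ counts nearly independent leaves. Under BM, the error in the sign of the root is exponentially small in $C_n$.

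For independent, identically distributed observations, the cost of keeping only signs is classical in coding theory. The error exponent drops by a factor of at most two, the 3 dB loss of hard decisions (see Clark and Cain, 1981). For general dependent Gaussian observations, quantized detection is much less regular (Willett et al., 2000), and Remark 1 below shows that the loss from keeping signs can be unbounded.

We show that on trees the worst-case loss is exactly a factor of three. Dependence does not worsen the classical factor of two. The additional loss appears when the leaves have different depths, as with fossils or serial samples, and the size of the ancestral liability is unknown. We then give two examples in which exponential accuracy is lost altogether, one for maximum likelihood and one for discrete models.

## 2 Settings

Trees are rooted, finite and known, with positive edge lengths and arbitrary degrees. A sequence $(\mathbb T_n)$ is *nested* if $\mathbb T_n$ has $n$ leaves and $\mathbb T_{n-1}$ is the subtree spanned by its root and its first $n-1$ leaves. Let $t_{ij}$ be the length common to the paths from the root to leaves $i$ and $j$, and let $t_i=t_{ii}$ be the depth of leaf $i$. Put
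$$\mathbf V=(t_{ij}),\qquad \mathbf p=\mathbf V^{-1}\mathbf 1,\qquad C=\mathbf 1^\top\mathbf V^{-1}\mathbf 1=\sum_ip_i .$$
We add a subscript $n$ when the tree is $\mathbb T_n$. A tree is *ultrametric* if all $t_i$ are equal, and a *star* if $\mathbf V$ is diagonal. We write $\Phi$ for the standard normal distribution function, and recall that $-\log\Phi(-x)\sim x^2/2$ as $x\to\infty$.

**Brownian motion model.** The leaves carry $\mathbf Z\sim\mathcal N(\mu\mathbf 1,\sigma^2\mathbf V)$. We assume $\theta=\mu/\sigma\ne0$, and the target is $\rho=\operatorname{sign}(\theta)$. The maximum likelihood estimator (MLE) of $\mu$ is $\mathbf p^\top\mathbf Z/C\sim\mathcal N(\mu,\sigma^2/C)$, so its sign is wrong with probability $\Phi(-|\theta|\sqrt C)$. By the Neyman–Pearson lemma, every estimator $\hat\rho$ satisfies
$$P_\theta(\hat\rho=-1)+P_{-\theta}(\hat\rho=1)\ge2\Phi(-\theta\sqrt C),\qquad\theta>0. \tag{1}$$

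**Threshold model.** Only $Y_i=\operatorname{sign}(Z_i)\in\{-1,1\}$ is observed, so (1) still holds. The law $P_\theta$ of $\mathbf Y$ depends on $(\mu,\sigma)$ only through $\theta$, and we take $\sigma=1$. The law of $-\mathbf Y$ under $P_\theta$ is $P_{-\theta}$. Unless stated otherwise, an estimator may use the tree and $\mathbf Y$, but not $|\theta|$.

**Definition 1 (Error exponent).** Let $(\mathbb T_n)$ be nested with $C_n\to\infty$. The exponent of a sequence of estimators $\hat\rho=(\hat\rho_n)$ is
$$\kappa(\hat\rho)=\inf_{\theta\ne0}\ \liminf_{n\to\infty}\frac{-\log P_\theta(\hat\rho_n\ne\rho)}{\theta^2C_n}.$$
The optimal exponent $\kappa^*$ of $(\mathbb T_n)$ is the supremum of $\kappa(\hat\rho)$ over all sequences of estimators.

Under BM the optimal exponent is always $1/2$. Thus $2\kappa^*$ is the fraction of the BM exponent that can be guaranteed from signs alone. This way of judging a test is in the spirit of the competitive minimax criterion of Feder and Merhav (2002).

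**Discrete models.** A *regular discrete model* is an irreducible continuous-time Markov chain on a finite set of at least two states, run along the tree. Its rate matrix $\mathbf Q$ is known, and the target is the root state. The minimax error is the smallest achievable value of the largest error probability over root states.

We will use the following Gaussian form of the Brascamp–Lieb inequality. Here $\preceq$ is the positive semidefinite order.

**Lemma 1 (Chen, Dafnis and Paouris, 2015, Theorem 1(i)).** *Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with covariance matrix $\mathbf T\preceq\operatorname{diag}(r_1T_{11},\dots,r_nT_{nn})$, where $r_i>0$. For all nonnegative measurable functions $f_i$,*
$$E\prod_if_i(X_i)\le\prod_i\big(E[f_i(X_i)^{r_i}]\big)^{1/r_i}.$$

## 3 Sharp error exponents under the threshold model

**Theorem 1.** *Consider the threshold model on nested sequences of trees with $C_n\to\infty$.*

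1. *Every such sequence, with bounded or unbounded heights, satisfies $1/6\le\kappa^*\le1/2$.*
2. *Every number in $[1/6,1/2]$ equals $\kappa^*$ for some nested sequence of star trees of height at most $1$. Values arbitrarily close to $1/6$ occur for sequences with only two distinct leaf depths.*
3. *If the trees are ultrametric, or if the estimator may use $|\theta|$, the exponent $1/4$ is achievable. On ultrametric stars no larger exponent is achievable, even when $|\theta|$ is known.*

The proof has three steps. We first bound exponential moments on an arbitrary tree by products of one-leaf moments (Lemma 2). We then build estimators from a family of weighted votes (Theorems 2 and 3). Finally, we construct trees on which no estimator has a larger exponent (Theorems 4 and 5).

### 3.1 Comparison with independent leaves

Define
$$M(x,u)=\Phi(x)e^{-u}+\Phi(-x)e^{u},$$
so that $E_\theta e^{-uY_i}=M(\theta/\sqrt{t_i},u)$. The next lemma says that, in a Chernoff bound, leaf $i$ may be counted as $p_it_i$ independent observations.

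**Lemma 2.** *On every tree, $p_i>0$ for all $i$. Moreover, for all real $\theta,u_1,\dots,u_n$,*
$$E_\theta\exp\Big(-\sum_ip_it_iu_iY_i\Big)\le\prod_iM(\theta/\sqrt{t_i},u_i)^{p_it_i}.$$

*Proof.* We prove positivity by induction on the number of edges. A single edge of length $s$ has $p_1=1/s$. If the root has several children, $\mathbf V$ is block diagonal and each block belongs to a smaller tree. Otherwise, one edge of length $s$ joins the root to a subtree with quantities $\mathbf V',\mathbf p',C'$. Then $\mathbf V=\mathbf V'+s\mathbf 1\mathbf 1^\top$ and $\mathbf p=\mathbf p'/(1+sC')$, which is positive.

Since $\sum_jt_{ij}p_j=1$ for each $i$, every $\mathbf v\in\mathbb R^n$ satisfies
$$\sum_ip_iv_i^2-\sum_{i,j}p_ip_jt_{ij}v_iv_j=\frac12\sum_{i,j}p_ip_jt_{ij}(v_i-v_j)^2\ge0 .$$
Substituting $w_i=p_iv_i$ shows that $\mathbf V\preceq\operatorname{diag}(1/p_1,\dots,1/p_n)$. Now apply Lemma 1 with $X_i=Z_i-\theta$, $r_i=1/(p_it_i)$ and $f_i(x)=\exp\{-p_it_iu_i\operatorname{sign}(\theta+x)\}$. ∎

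**Remark 1.** The tree structure is essential. Let $A,B$ be independent standard normal variables, and put $Z_1=\theta+2A$ and $Z_2=\theta+A+\varepsilon B$. All covariances are positive, and $C\ge1/(4\varepsilon^2)$ because $2Z_2-Z_1=\theta+2\varepsilon B$. Yet, as $\varepsilon\to0$, the outcome $Y_1=Y_2=1$ keeps a probability bounded away from zero under both $\theta$ and $-\theta$.

For $x>0$, put
$$\ell(x)=\log\frac{\Phi(x)}{\Phi(-x)},\qquad\omega(x)=\frac{\ell(x)}{x^2},\qquad\psi(x)=-\frac12\log\big(4\Phi(x)\Phi(-x)\big).$$
We need three elementary facts about these functions. The inequality in (a) is classical (Pólya, 1949).

**Lemma 3.**

*(a) $\psi(x)\ge x^2/4$, and $\psi(x)/x^2\to1/4$ as $x\to\infty$.*

*(b) The function $\omega$ is positive and nonincreasing.*

*(c) For $u\ge0$, $M(x,u)$ is nonincreasing in $x$. For $x>0$, we have $M(x,\ell(x)/2)=e^{-\psi(x)}$. Also $M(x,u)\le1$ for $0\le u\le\ell(x)$, with strict inequality in the interior.*

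*Proof.* Write two independent standard normal variables as $(G_1,G_2)=(R\cos U,R\sin U)$. Here $U$ is uniform and independent of $R$, and $P(R>x)=e^{-x^2/2}$.

(a) We have
$$4\Phi(x)\Phi(-x)=P(\max(|G_1|,|G_2|)>x)\le P(R>x)=e^{-x^2/2}.$$
The limit follows from $-\log\Phi(-x)\sim x^2/2$.

(b) Write $\ell(x)=\log(2\Phi(x))-\log(2\Phi(-x))$. The function $\log(2\Phi(x))$ is concave, vanishes at $0$ and is positive for $x>0$. Its ratio to $x$ is therefore nonincreasing, and so is its ratio to $x^2$. Next,
$$2\Phi(-x)=P(|G_1|>x)=Ee^{-x^2D},\qquad D=\frac1{2\cos^2U}.$$
For $x\le z$, Jensen's inequality gives $Ee^{-x^2D}\le(Ee^{-z^2D})^{x^2/z^2}$. Hence the positive function $-x^{-2}\log(2\Phi(-x))$ is also nonincreasing.

(c) Monotonicity follows from $M(x,u)=e^u-2\Phi(x)\sinh u$. The value at $\ell(x)/2$ is obtained by substitution. Finally, $M(x,\cdot)$ is strictly convex and equals $1$ at both $0$ and $\ell(x)$. ∎

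### 3.2 Estimators for arbitrary trees

For each *scale* $a>0$, thought of as a guess for $|\theta|$, define the vote
$$W_a=\sum_ip_i\,\omega(a/\sqrt{t_i})\,Y_i .$$
The weights $p_i$ are the currents through the leaves when edge lengths are read as resistances. Votes weighted by currents go back to Evans et al. (2000), who analyzed them through second moments. Here we control two exponential moments.

**Lemma 4.** *Let $b>0$, $\theta\ge b$ and $a\ge b$. On every tree,*
$$E_\theta e^{-b^2W_b/2}\le\exp\Big(-\sum_ip_it_i\,\psi(b/\sqrt{t_i})\Big)\le e^{-b^2C/4}, \tag{2}$$
$$E_\theta e^{-b^2W_a}\le1. \tag{3}$$

*Proof.* Let $x_i=b/\sqrt{t_i}$. By Lemmas 2 and 3(c), for all $u_i\ge0$,
$$E_\theta\exp\Big(-\sum_ip_it_iu_iY_i\Big)\le\prod_iM(x_i,u_i)^{p_it_i}.$$
For $u_i=\ell(x_i)/2$, the sum on the left is $b^2W_b/2$, and $M(x_i,u_i)=e^{-\psi(x_i)}$. Lemma 3(a) gives $t_i\psi(x_i)\ge b^2/4$, which proves (2).

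For $u_i=x_i^2\,\omega(a/\sqrt{t_i})$, the sum is $b^2W_a$. Lemma 3(b) gives $u_i\le x_i^2\omega(x_i)=\ell(x_i)$. Thus $M(x_i,u_i)\le1$, which proves (3). ∎

**Theorem 2.** *On every tree, for every $\theta\ne0$,*
$$P_\theta(\rho\,W_{|\theta|}\le0)\le e^{-\theta^2C/4}.$$
*If the tree is ultrametric with height $H$, then*
$$P_\theta(\rho\,\mathbf p^\top\mathbf Y\le0)\le\exp\{-HC\,\psi(|\theta|/\sqrt H)\}\le e^{-\theta^2C/4}. \tag{4}$$

*Proof.* By symmetry we may take $\theta>0$. Apply Markov's inequality to (2) with $b=\theta$. On an ultrametric tree, $W_\theta$ is a positive multiple of $\mathbf p^\top\mathbf Y$. ∎

**Remark 2.** The number $HC$ is the effective sample size of Ané (2008), and the middle term of (4) is the Chernoff bound for $HC$ independent leaves. The estimator in (4) applies the BM formula to the $\pm1$ data and takes the sign.

When depths differ, the relative weights in $W_a$ depend on $a$, and the correct scale $|\theta|$ is unknown. Inequality (3) shows that a scale that is too large rarely produces a strong vote in the wrong direction. We therefore scan the scales from above and stop at the first strong vote, an idea related to the method of Lepski (1990).

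Let $m=\lceil C\rceil$ and $\mathcal G=\{j/m:1\le j\le m^2\}$. Let $\hat a$ be the largest $a\in\mathcal G$ with $|W_a|\ge C/6$, and set
$$\tilde\rho=\operatorname{sign}(W_{\hat a}).$$
If there is no such $a$, set $\tilde\rho=1$. This estimator uses only the tree and $\mathbf Y$.

**Theorem 3.** *On every tree, for $1/m\le|\theta|\le m$,*
$$P_\theta(\tilde\rho\ne\rho)\le m^2e^{|\theta|/3}e^{-\theta^2C/6}.$$
*Consequently, $\kappa(\tilde\rho)\ge1/6$ on every nested sequence with $C_n\to\infty$.*

*Proof.* Suppose $\theta>0$, and let $b$ be the largest point of $\mathcal G$ with $b\le\theta$. Markov's inequality and Lemma 4 give
$$P_\theta(W_b<C/6)\le e^{b^2C/12}e^{-b^2C/4}=e^{-b^2C/6},$$
$$P_\theta(W_a\le-C/6)\le e^{-b^2C/6}\qquad(a\in\mathcal G,\ a>b).$$
These are at most $m^2$ events. If none occurs, then $\hat a$ exists, $\hat a\ge b$ and $W_{\hat a}>0$, so $\tilde\rho=1$. Since $b\ge\theta-1/m\ge0$ and $C\le m$, we have $b^2C\ge\theta^2C-2\theta$. The union bound proves the inequality. For $\theta<0$, apply the same argument to the votes $-W_a$.

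If $C_n\to\infty$, each fixed $\theta\neq0$ eventually lies in the stated range, and $\log m=o(C_n)$. ∎

**Remark 3.** No bound on the heights was used. Together with (1), Theorem 3 shows that $C_n\to\infty$ characterizes consistency for $\theta\ne0$ under the threshold model at arbitrary heights, a case that Ho and Dinh (2022) left open.

### 3.3 Lower bounds

The first lower bound is the standard one for independent observations. It shows that (4) has the correct exponential order on stars, for each $\theta$.

**Theorem 4.** *On the star with $n$ leaves of depth $1$, where $n$ is even, every estimator satisfies*
$$P_\theta(\hat\rho=-1)+P_{-\theta}(\hat\rho=1)\ge\frac{e^{-n\psi(\theta)}}{n+1},\qquad\theta>0.$$
*Hence no exponent larger than $1/4$ is achievable on ultrametric stars, even if $|\theta|$ is known.*

*Proof.* Each outcome with exactly $n/2$ positive entries has probability $2^{-n}e^{-n\psi(\theta)}$ under both $\theta$ and $-\theta$, and is misclassified under one of them. There are at least $2^n/(n+1)$ such outcomes.

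Since $C_n=n$, the lower limit in Definition 1 is at most $\psi(\theta)/\theta^2$ at one of $\pm\theta$. Let $\theta\to\infty$ and use Lemma 3(a). Other heights follow by rescaling. ∎

To go below $1/4$, we compare a small positive root value $b$ with a large negative value $-a$. The difficult outcomes are those in which the deep leaves look typical for $b$, while all shallow leaves are negative.

**Lemma 5.** *Consider a star with $N\ge0$ leaves of depth $1$, called deep, and $k$ further leaves of depths $s_1,\dots,s_k$, called shallow. For every estimator and all $a,b>0$, at least one of the following holds:*
$$-\log P_b(\hat\rho=-1)\le\log(2N+2)-\sum_{j=1}^k\log\Phi(-b/\sqrt{s_j}), \tag{5}$$
$$-\log P_{-a}(\hat\rho=1)\le(k+N+1)\log2-(N+1)\Phi(b)\log\Phi(-a). \tag{6}$$

*Proof.* Let $r=\lfloor(N+1)\Phi(b)\rfloor$, a mode of the binomial distribution with parameters $N$ and $\Phi(b)$. Let $\mathcal E$ be the event that all shallow leaves are negative and exactly $r$ deep leaves are positive. A mode has probability at least $1/(N+1)$, so
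$$P_b(\mathcal E)\ge\frac1{N+1}\prod_{j=1}^k\Phi(-b/\sqrt{s_j}).$$
Under $P_{-a}$, each leaf is negative with probability at least $1/2$, and each deep leaf is positive with probability $\Phi(-a)$. Therefore
$$P_{-a}(\mathcal E)\ge2^{-k-N}\Phi(-a)^{(N+1)\Phi(b)}.$$

Given $\mathcal E$, the set of positive leaves is a uniformly chosen $r$-subset of the deep leaves, whatever the value of $\theta$. Thus $q=P_\theta(\hat\rho=-1\mid\mathcal E)$ does not depend on $\theta$. If $q\ge1/2$, then $P_b(\hat\rho=-1)\ge P_b(\mathcal E)/2$, which gives (5). Otherwise $P_{-a}(\hat\rho=1)\ge P_{-a}(\mathcal E)/2$, which gives (6). ∎

**Theorem 5.**

*(a) For each $\gamma\in[1/3,1]$, there is a nested sequence of stars of height at most $1$ with $C_n\to\infty$ and $\kappa^*=\gamma/2$.*

*(b) For each $\varepsilon>0$, there is a nested sequence of stars of height at most $1$, with only two distinct leaf depths, for which $C_n\to\infty$ and $\kappa^*\le1/6+\varepsilon$.*

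*Proof.* (a) Add leaves one at a time, in stages $k=1,2,\dots$. In stage $k$, first add a shallow leaf of depth $1/k!$. Then add deep leaves until there are $N_k=\lfloor(\gamma^{-1}-1)k!\rfloor$ of them in total. At the end of stage $k$, the value of $C$ is
$$C^{(k)}=\sum_{j\le k}j!+N_k\sim\frac{k!}{\gamma},\qquad\text{and}\qquad\frac{N_k}{C^{(k)}}\to1-\gamma .$$

Consider the estimator that reports the state of the most recent shallow leaf. Throughout stage $k$, its error is $\Phi(-|\theta|\sqrt{k!})$, and $C_n\le C^{(k)}$. Hence $\kappa^*\ge\gamma/2$.

For the converse, fix a sequence of estimators $\hat\rho$ and numbers $a,b>0$. Apply Lemma 5 at the end of each stage. One of (5) and (6) holds for infinitely many $k$. The right side of (5), divided by $b^2C^{(k)}$, tends to $\gamma/2$. The right side of (6), divided by $a^2C^{(k)}$, tends to the second entry of the maximum below. Therefore
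$$\kappa(\hat\rho)\le\max\Big\{\frac\gamma2,\ (1-\gamma)\frac{\log2-\Phi(b)\log\Phi(-a)}{a^2}\Big\}.$$
Letting $a\to\infty$ and then $b\to0$ gives
$$\kappa(\hat\rho)\le\max\Big\{\frac\gamma2,\frac{1-\gamma}4\Big\}=\frac\gamma2,$$
because $\gamma\ge1/3$.

(b) Fix an integer $L\ge2$. In each stage, add one leaf of depth $1/L$ and $2L$ leaves of depth $1$. After $k$ stages, $N=2Lk$ and $C=3Lk$. The argument in (a) gives
$$\kappa^*\le\max\Big\{\frac{-\log\Phi(-b\sqrt L)}{3Lb^2},\ \frac{(2L+1)\log2-2L\Phi(b)\log\Phi(-a)}{3La^2}\Big\}.$$
As $a\to\infty$, the second entry tends to $\Phi(b)/3$. With $b=L^{-1/4}$, both this limit and the first entry tend to $1/6$ as $L\to\infty$. A sufficiently large $L$ proves the claim. ∎

**Remark 4.** This completes the proof of Theorem 1. Part 1 follows from (1) and Theorem 3, part 2 from Theorem 5, and part 3 from Theorems 2 and 4.

## 4 Maximum likelihood and discrete models

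Ho and Dinh (2022) raised the possibility that the MLE behaves poorly under the threshold model. We show that it can have exponent zero while being consistent. Here the MLE $\hat\rho^{\mathrm{ML}}$ is the sign of the maximizer of the likelihood over $\theta\in[-\infty,\infty]$.

**Theorem 6.** *There is a universal constant $c>0$ such that, on every star and for every $\theta$ with $\theta^2C\ge1$,*
$$P_\theta(\hat\rho^{\mathrm{ML}}\ne\rho)\le e^{-c|\theta|\sqrt C}.$$
*The order $\sqrt C$ cannot be improved. There is a nested sequence of stars of height $1$, with $C_n\to\infty$, on which*
$$P_\theta(\hat\rho_n^{\mathrm{ML}}\ne\rho)\ge\Phi(-|\theta|)^{8\sqrt{C_n}}\qquad\text{for all }\theta\ne0\text{ and }n\ge5.$$
*On this sequence $\kappa(\hat\rho^{\mathrm{ML}})=0$, whereas $\kappa(\tilde\rho)\ge1/6$.*

*Proof.* On a star, the log-likelihood $\sum_i\log\Phi(\theta Y_i/\sqrt{t_i})$ is strictly concave. Its derivative at $0$ is a positive multiple of $S=\sum_iY_i/\sqrt{t_i}$. Thus $\hat\rho^{\mathrm{ML}}=\operatorname{sign}(S)$ whenever $S\ne0$. By symmetry we take $\theta>0$.

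For the upper bound, Lemma 3(a) gives
$$\ell'(x)=\frac{\Phi'(x)}{\Phi(x)\Phi(-x)}\ge\frac4{\sqrt{2\pi}}>1.$$
Hence $x/2<\ell(x)$, and $g(x)=-\log M(x,x/2)$ is positive for $x>0$ by Lemma 3(c). Moreover, $g(x)\sim(1/\sqrt{2\pi}-1/8)x^2$ as $x\to0$, and $g(x)\sim x/2$ as $x\to\infty$. By continuity, $g(x)\ge c\min(x^2,x)$ for some $c>0$.

Put $x_i=\theta/\sqrt{t_i}$, so that $\sum_ix_i^2=\theta^2C$. The function $u\mapsto\min(u,\sqrt u)$ is subadditive, so
$$P_\theta(S\le0)\le E_\theta e^{-\theta S/2}=\exp\Big(-\sum_ig(x_i)\Big)\le\exp\{-c\min(\theta^2C,\theta\sqrt C)\}.$$

For the example, in stage $k=1,2,\dots$ first add $2^{k+1}$ deep leaves of depth $1$, and then one shallow leaf of depth $4^{-k}$. If $n\ge5$, the tree has $j\ge1$ shallow leaves and $N$ deep leaves, where
$$2^{j+1}\le N\le2^{j+3},\qquad C_n\ge4^j.$$
The shallow leaves contribute at most $\sum_{k\le j}2^k<N$ to $S$. So $S<0$ whenever all deep leaves are negative. This event has probability $\Phi(-\theta)^N$, and $N\le8\sqrt{C_n}$. ∎

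For discrete models, no estimator has an error bound that is exponential in $C$ on all trees. We include the following statement for comparison. Its argument is close to the variance bound and the pinched-star example of Fan and Roch (2018), and the trees are the caterpillars used in the simulations of Vu et al. (2023).

**Theorem 7.** *Fix a regular discrete model. For each $H$, there is a constant $K$ such that the minimax error is at most $K/C$ on every tree of height at most $H$. There is also a nested sequence of ultrametric trees of height $1$, with $C_n\to\infty$, on which the minimax error is at least $c'/C_n$ for some $c'>0$.*

*Proof.* Let $(X_s)$ be the chain started at the root state. For a state $k$, let $f_{k,s}=e^{-s\mathbf Q}\mathbf e_k$, viewed as a function on the states. Then $f_{k,s}(X_s)$ is a martingale, whose mean is the indicator that the root state is $k$. The functions $f_{k,s}$ are uniformly bounded for $s\le H$, and $P(X_s\ne X_0)=O(s)$. Hence, for some constant $K_0$,
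$$\operatorname{Cov}\big(f_{k,t_i}(Y_i),f_{k,t_j}(Y_j)\big)=\operatorname{Var}f_{k,t_{ij}}(X_{t_{ij}})\le K_0t_{ij}.$$
The statistic $U_k=C^{-1}\sum_ip_if_{k,t_i}(Y_i)$ is unbiased for the same indicator. Since all $p_i$ are positive, its variance is at most $K_0\,\mathbf p^\top\mathbf V\mathbf p/C^2=K_0/C$. Choose a state maximizing $U_k$. An error requires some $U_k$ to deviate from its mean by at least $1/2$, so Chebyshev's inequality gives the upper bound.

For the example, start with one leaf of depth $1$. For $j\ge2$, let leaf $j$ have depth $1$ and branch off the path to leaf $1$ at depth $1/j$. Then $t_{ij}=1/\max(i,j)$ for $i\ne j$, so $\mathbf 1^\top\mathbf V_n\mathbf 1\le3n$. The Cauchy–Schwarz inequality gives $C_n\ge n/3$.

All leaves of $\mathbb T_n$ descend from one point at depth $1/n$. Choose states $k\ne l$ with $Q_{kl}>0$. From either root state, this point is in state $l$ with probability at least $c_0/n$, for some $c_0>0$. Given that event, the data have the same law under both root states. The two error probabilities therefore sum to at least $c_0/n\ge c_0/(3C_n)$. ∎

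On these same trees, (4) bounds the error under the threshold model by $e^{-\theta^2n/12}$.

## 5 Conclusion and Discussion

The equivalence between the BM and threshold models has a sharp quantitative form. Along nested trees with $C_n\to\infty$, observing only signs divides the optimal error exponent by at most three, and every factor between one and three occurs. For ultrametric trees, or when $|\mu|/\sigma$ is known, the worst factor is two. The upper bounds rest on Lemma 2, which lets Ané's effective sample size be used in large deviation bounds as well as in variances.

The equivalence with discrete models does not extend in this way. One sequence of ultrametric trees gives exponentially small errors under the BM and threshold models, and a minimax error of order $1/C_n$ under every regular discrete model.

Two questions are not settled here. We proved that $\sqrt C$ is the exact worst-case order of the MLE's logarithmic error among stars, but we do not know whether other trees make it worse. Also, the constant $1/6$ is approached by examples in which the ratio of the largest to the smallest leaf depth is large. For a prescribed ratio, the worst-case exponent lies between $1/6$ and $1/4$, and we have not determined its value.
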